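\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Controllability between steady states of the GBHE]
{A necessary and sufficient condition for controllability between steady
states of the generalized Burgers-Huxley equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

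\begin{abstract}
We consider the generalized Burgers-Huxley equation (GBHE) on $(0,1)$, with
positive coefficients, a positive integer exponent, homogeneous Dirichlet
conditions and a control acting in an interior subinterval. Patel, Biswas and
Bapu proved approximate controllability between steady states in one connected
component of the set of steady states, and left open the case of different
components. We decide the question for every ordered pair of steady states.
Approximate reachability in unrestricted time is equivalent to exact
reachability in every sufficiently large time, and both are equivalent to a
condition on the boundary slopes of the two states which involves only the
stationary ordinary differential equation. In particular, every steady state
can be reached from zero, while two steady states can be reached from each
other only if they lie in the same component. We also give an explicit condition
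on the coefficients under which the set of steady states is connected, and show
that it is sharp up to scaling. The proof combines intersection numbers with
an auxiliary parabolic equation on a longer interval.

\medskip
\noindent\textit{Keywords.} Generalized Burgers-Huxley equation; Exact
controllability; Steady states; Zero number; Connecting orbits

\noindent\textit{2020 Mathematics Subject Classification.} 93B05, 93C20, 35K57,
35B05
\end{abstract}

\maketitle

\section{Introduction}

The generalized Burgers-Huxley equation (GBHE) couples viscous nonlinear
transport with a reaction term of the kind used in models of nerve conduction.
It reads
\begin{equation}\label{eq:gbh}
u_t=u_{xx}-\alpha u^\delta u_x+F(u),\qquad
F(z):=\beta z(1-z^\delta)(z^\delta-\gamma),
\end{equation}
with $\alpha,\beta,\gamma>0$ and $\delta\in\N=\{1,2,\dots\}$. Given
$\omega=(b,c)$ with $0<b<c<1$, we are concerned with the control system
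\begin{equation}\label{eq:sys}
\begin{cases}
u_t=u_{xx}-\alpha u^\delta u_x+F(u)+\chi_\omega f,&\text{in }(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0,&t\in(0,T),\\
u(0,x)=u_0(x),&x\in(0,1),
\end{cases}
\end{equation}
with controls $f\in L^2((0,T)\times(0,1))$.

\begin{dfn}[Steady state]
We denote by $\mcS$ the set of $u\in C^2([0,1])$ such that $u(0)=u(1)=0$ and
$u''-\alpha u^\delta u'+F(u)=0$ on $(0,b)\cup(c,1)$. It carries the
$C^2$-topology, and its elements are called steady states.
\end{dfn}

Coron and Tr\'elat \cite{CT} proved by quasi-static deformation that a
one-dimensional semilinear heat equation can be steered between steady states
of the same connected component. Their method was carried over to the
FitzHugh-Nagumo equation in \cite{CBD}. Paths of steady states also underlie the
staircase method for constrained problems \cite{PZ,PTZ}. More recently,
steady-state controllability was obtained for the Allen-Cahn equation in
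\cite{LXZ}, and small-time global controllability to trajectories for the
heat equation with source $u^3$ in \cite{LW}.

For \eqref{eq:sys}, Patel, Biswas and Bapu \cite[Theorem~1.5]{PBB} showed that,
if $u_0$ and $u_1$ are in the same component of $\mcS$, then a path of steady
states from $u_0$ to $u_1$ can be tracked in time $T$ with an error $O(1/T)$ in
$H_0^1(0,1)$. This gives approximate controllability within a component.
They leave open both the controllability between different components and the
number of components \cite[Section~7]{PBB}. In this article we answer the first
question completely and the second in part. We are not aware of an earlier
criterion that decides, for an equation of this type, which transfers between
different components are possible.

\begin{dfn}[Reachability]
Let $u_0,u_1\in\mcS$. We call $u_1$ \emph{approximately reachable} from $u_0$
if for every $\epsilon>0$ there are $T>0$ and a control such that the solution
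of \eqref{eq:sys} satisfies $\|u(T)-u_1\|_{L^2(0,1)}\le\epsilon$. We call $u_1$
\emph{exactly reachable} from $u_0$, and write $u_0\leadsto u_1$, if there is
$T_*>0$ such that for every $T\ge T_*$ some control gives $u(T)=u_1$.
\end{dfn}

Our criterion treats the two uncontrolled intervals separately. Set
\[
(\alpha_L,d_L):=(\alpha,b),\qquad(\alpha_R,d_R):=(-\alpha,1-c),
\]
and let $s_L(u):=u'(0)$ and $s_R(u):=-u'(1)$ be the inward slopes of
$u\in\mcS$. For $i\in\{L,R\}$ and $s\in\R$, let $\phi^i_s$ be the solution of
\begin{equation}\label{eq:ode}
\phi''-\alpha_i\phi^\delta\phi'+F(\phi)=0,\qquad\phi(0)=0,\quad\phi'(0)=s,
\end{equation}
and let $[0,\ell_i(s))$ be its maximal forward interval of existence.

\begin{dfn}[Barrier slopes and return map]
The set of \emph{barrier slopes} is $B_i:=\{s\in\R:\ell_i(s)\le d_i\}$, and
$I_i:=\R\setminus B_i$. If $s\ne0$ and $\phi^i_s$ has a positive zero, then
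$P_i(s)$ denotes the derivative of $\phi_s^i$ at the first such zero. Otherwise
$P_i(s)$ is undefined. Finally, $\ang s$ is the open interval with endpoints
$0$ and $s$, so that $\ang0=\emptyset$.
\end{dfn}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $\alpha,\beta,\gamma>0$, $\delta\in\N$ and $u_0,u_1\in\mcS$. The following
are equivalent.
\begin{itemize}
\item[(i)] $u_1$ is approximately reachable from $u_0$.
\item[(ii)] $u_1$ is exactly reachable from $u_0$.
\item[(iii)] For $i=L,R$ and every $\sigma\in B_i\cap\ang{s_i(u_0)}$, either
$\sigma\in\ang{s_i(u_1)}$, or $P_i(\sigma)$ is defined and belongs to
$\ang{s_i(u_1)}$.
\end{itemize}
If $u_0$ and $u_1$ are in the same component of $\mcS$, then these statements
hold, and the two states are joined by a path
$\overline u\in C^1([0,1];C^2([0,1]))$ in $\mcS$. For every such path there is
$C>0$ such that, for all large $T$, the control can be chosen so that
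\begin{equation}\label{eq:track}
u(T)=u_1\qquad\text{and}\qquad
\sup_{0\le t\le T}\|u(t)-\overline u(t/T)\|_{H_0^1(0,1)}\le\frac CT.
\end{equation}
\end{thm}

\begin{cor}\label{cor:main}
Under the same assumptions on the parameters, the following hold.
\begin{itemize}
\item[(a)] Every steady state is exactly reachable from $0$.
\item[(b)] Two steady states are reachable from each other, exactly or
approximately, if and only if they are in the same component of $\mcS$. In
particular, $0$ is reachable from $u_0\in\mcS$ only if $u_0$ is in the
component of $0$.
\item[(c)] Let $\delta$ be odd and $u_0,u_1\in\mcS$. Then $u_0\leadsto u_1$ if
and only if, for $i=L,R$, no $\sigma\in B_i$ satisfies
$s_i(u_1)<\sigma<s_i(u_0)$. In particular, $u_0\leadsto u_1$ whenever
$u_1'(0)\ge u_0'(0)$ and $u_1'(1)\le u_0'(1)$.
\end{itemize}
\end{cor}

Our second result shows that several components do occur. Put
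\begin{equation}\label{eq:astar}
\gamma_-:=\min\{1,\gamma\},\qquad\gamma_+:=\max\{1,\gamma\},\qquad
\alpha_*:=\sqrt{\beta/\gamma}\,\big(\gamma_+-(\delta+1)\gamma_-\big).
\end{equation}

\begin{thm}\label{thm:comp}
Fix $\omega$, $\gamma>0$ and $\delta\in\N$.
\begin{itemize}
\item[(a)] If $\alpha,\beta>0$ and $\alpha\ge\alpha_*$, then $\mcS$ is
connected. Hence $u_0\leadsto u_1$ for all $u_0,u_1\in\mcS$.
\item[(b)] If $\beta>0$ and $0<\alpha<\alpha_*$, then the set of steady states
for the coefficients $(\lambda\alpha,\lambda^2\beta)$ is disconnected for all
sufficiently large $\lambda$.
\item[(c)] If $\delta$ is even and $\gamma_+>(\delta+1)\gamma_-$, then for every
$m\in\N$ there are $\alpha,\beta>0$ for which $\mcS$ has at least $m$
components.
\end{itemize}
\end{thm}

The scaling in (b) preserves $\alpha/\sqrt\beta$, so the bound on this ratio in
(a) is optimal. For example, if $\delta=1$ and $\gamma=1/4$, then
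$\alpha_*=\sqrt\beta$. For $\alpha=\sqrt\beta/2$ and large $\beta$ there are
therefore steady states which can be reached exactly from $0$, and from which
$0$ cannot be reached even approximately.

To prove Theorem~\ref{thm:main}, we count the intersections of the state with
the profiles $\phi_\sigma^i$, $\sigma\in B_i$. These profiles blow up before
entering $\omega$, so no control can create a new intersection. A homotopy
argument turns the resulting inequalities into (iii). Comparison with
solutions that blow up is a classical source of obstructions to
controllability; see, for instance, \cite{Diaz}.

The main step is the converse. We continue the equation beyond $x=b$ by an
artificial nonlinearity, chosen so that the two given profiles extend to
equilibria of a Dirichlet problem on a longer interval. Under (iii), a planar
construction ensures that no third equilibrium blocks the passage between them.
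The auxiliary problem then has orbits passing arbitrarily close to both, and
a cut-off turns these into controlled trajectories of \eqref{eq:sys}.

Several ingredients come from earlier work. The principle that unblocked
equilibria are connected is due to Wolfrum \cite{Wo}; see also
\cite[Appendix]{FR2}. It is stated there for hyperbolic equilibria, so we prove
the variant that we need. That proof prescribes, at a final time, the zeros of
a difference of two solutions on an enlarged interval, a device that appears
in L\"u and Wang \cite{LW}. The construction of the nonlinearity is in the
spirit of the realization results of Fiedler and Rocha \cite{FR1}. Connecting
orbits were combined with local controllability by Joly and Laurent \cite{JL}
for wave equations. Estimate \eqref{eq:track} follows from the usual staircase
argument \cite{PZ}.

\subsection*{Our contributions}
In comparison with \cite[Theorem~1.5]{PBB}:
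\begin{itemize}
\item We replace the hypothesis that the two states are in one component by a
necessary and sufficient condition.
\item We reach the target exactly, and within a component we retain the
tracking error $O(1/T)$. Our controls are open-loop, whereas \cite{PBB}
provides a finite-dimensional feedback.
\item We give an explicit threshold for the connectedness of $\mcS$, and show
that for even $\delta$ the number of components is unbounded as the
coefficients vary.
\end{itemize}

Section~\ref{sec:not} fixes notation and recalls two facts about linear
equations. Section~\ref{sec:wp} treats well-posedness and local
controllability. Section~\ref{sec:ss} studies steady states and computes their
intersection numbers. The necessity of (iii) is proved in
Section~\ref{sec:nec} and its sufficiency in Section~\ref{sec:suf}.
Section~\ref{sec:cr} lists some remaining questions, and
Theorem~\ref{thm:comp} is proved in the Appendix.

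\section{Notations and preliminaries}\label{sec:not}

We set $r:=\gamma_+^{1/\delta}$ and $W(z):=\int_0^zF$. Note that
\begin{equation}\label{eq:sign}
zF(z)<0\qquad\text{for }|z|>r.
\end{equation}
The indicator function of a set $A$ is written $\chi_A$. We use the space
\[
Y_T:=L^2(0,T;H^2(0,1)\cap H_0^1(0,1))\cap H^1(0,T;L^2(0,1)),
\]
which embeds continuously in $C([0,T];H_0^1(0,1))$ and compactly in
$C([0,T]\times[0,1])$.

The reflection $x\mapsto1-x$ replaces $\alpha$ by $-\alpha$ and exchanges the
two uncontrolled intervals. In Sections~\ref{sec:wp}--\ref{sec:suf} we therefore
allow any real $\alpha\ne0$ and state one-sided results for the left interval
only. We write $\phi_s,\ell,B,I,P$ for $\phi_s^L,\ell_L,B_L,I_L,P_L$.

We recall the Sturm properties of linear parabolic equations.

\begin{thm}[\cite{Ma,An}]\label{thm:sturm}
Let $y\in C([0,T]\times[0,\Lambda])$ be a classical solution, for $t>0$, of
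$y_t=y_{xx}+a_1y_x+a_0y$, where $a_0,a_1$ are bounded, and smooth on
$(0,T]\times[0,\Lambda]$. Assume that $y(\cdot,0)\equiv0$, and that
$y(\cdot,\Lambda)$ vanishes either everywhere or nowhere on $[0,T]$.
\begin{itemize}
\item[(a)] If $y(t,\cdot)$ takes nonzero values of alternating signs at
$x_0<\dots<x_k$, then there are $x_0'<\dots<x_k'$ with $y(0,x_j')\,y(t,x_j)>0$
for all $j$.
\item[(b)] If $y(0,\cdot)\not\equiv0$, then the number $\mathsf z(t)$ of zeros of
$y(t,\cdot)$ in $[0,\Lambda]$ is finite and nonincreasing on $(0,T]$. If
$y(t_0,\cdot)$ has a multiple zero in $[0,\Lambda]$, then
$\mathsf z(t_1)>\mathsf z(t_2)$ whenever $0<t_1<t_0<t_2\le T$.
\end{itemize}
\end{thm}

Part (a) expresses the maximum principle: every component of $\{y\ne0\}$ in
$[0,t]\times[0,\Lambda]$ reaches the initial line, and paths in components of
opposite signs cannot cross. We also need null controllability with bounded
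coefficients.

\begin{thm}[\cite{IY,DFGZ}]\label{thm:null}
Let $a_0,a_1\in L^\infty((0,1)^2)$ and $y_0\in L^2(0,1)$. There is $f$ with
$\|f\|_{L^2((0,1)^2)}\le C\|y_0\|_{L^2(0,1)}$ such that the solution of
\[
y_t=y_{xx}+a_1y_x+a_0y+\chi_\omega f,\qquad y(t,0)=y(t,1)=0,\qquad y(0)=y_0,
\]
vanishes at $t=1$. The constant $C$ depends only on $\omega$ and on an upper
bound for $\|a_0\|_\infty+\|a_1\|_\infty$.
\end{thm}

\section{Well-Posedness and Local Controllability}\label{sec:wp}

For $u_0\in H_0^1(0,1)$ and $f\in L^2((0,T)\times(0,1))$, system \eqref{eq:sys}
has a unique solution in $Y_T$; see \cite{MK} and \cite[Theorem~3.3]{PBB}. We
call $u\in Y_T$ a \emph{trajectory} if it satisfies \eqref{eq:gbh} almost
everywhere for $x\notin\omega$. It then solves \eqref{eq:sys} with
$f=u_t-u_{xx}+\alpha u^\delta u_x-F(u)$. Trajectories can be concatenated, and
steady states are constant trajectories. Hence $\leadsto$ is transitive, and
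$u_0\leadsto u_1$ as soon as one trajectory joins $u_0$ to $u_1$.

The following local result is standard. We include a proof because we need
uniform constants.

\begin{lem}\label{lem:local}
For every $K>0$ there is $C_K>0$ with the following property. Let
$\widehat u\in Y_1$ be a trajectory with $|\widehat u|+|\widehat u_x|\le K$, and
let $\|y_0\|_{H_0^1}\le1/C_K$. Then there is a trajectory $u\in Y_1$ such that
\[
u(0)=\widehat u(0)+y_0,\qquad u(1)=\widehat u(1),\qquad
\|u-\widehat u\|_{Y_1}\le C_K\|y_0\|_{H_0^1}.
\]
\end{lem}

\begin{proof}
The closed unit ball $\mathcal B$ of $Y_1$ is convex and compact in
$C([0,1]^2)$. For $z\in\mathcal B$ put
\[
a_1[z]:=-\alpha(\widehat u+z)^\delta,\qquad
a_0[z]:=\int_0^1\Big(F'(\widehat u+\lambda z)
-\alpha\delta(\widehat u+\lambda z)^{\delta-1}\widehat u_x\Big)d\lambda .
\]
These coefficients are bounded in terms of $K$. By Theorem~\ref{thm:null} and
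the $H^1$ energy estimate, there is $y\in Y_1$ with $y(0)=y_0$, $y(1)=0$,
$\|y\|_{Y_1}\le C_K\|y_0\|_{H_0^1}$ and
\[
y_t=y_{xx}+a_1[z]y_x+a_0[z]y\qquad\text{for }x\notin\omega .
\]
Let $\mathcal T(z)$ be the set of all such $y$. If $C_K\|y_0\|_{H_0^1}\le1$, it
is a nonempty convex subset of $\mathcal B$. The graph of $\mathcal T$ is
closed, since uniform convergence in $\mathcal B$ implies weak convergence in
$Y_1$ and convergence of the coefficients in $L^\infty$. Kakutani's theorem
gives $y\in\mathcal T(y)$, and $u=\widehat u+y$ has the required properties.
\end{proof}

We shall also use auxiliary problems of the form
\begin{equation}\label{eq:aux}
y_t=y_{xx}+G(x,y,y_x)\quad\text{in }(0,\infty)\times(0,\Lambda),\qquad
y(t,0)=y(t,\Lambda)=0,
\end{equation}
where $G\in C^\infty([0,\Lambda]\times\R^2)$ satisfies, for some $M$ and
every $K$,
\begin{equation}\label{eq:G}
zG(x,z,0)\le0\ \text{ for }|z|\ge M,\qquad
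|G(x,z,p)|\le C(K)(1+|p|)\ \text{ for }|z|\le K.
\end{equation}
We use the following classical facts (see, e.g., \cite{LSU}). Each Lipschitz
datum vanishing at $0$ and $\Lambda$ generates a unique global solution with
bounded gradient, which is continuous for $t\ge0$ and smooth for $t>0$. For
data in a bounded subset of $W^{1,\infty}$, the functions $y,y_x$ are uniformly
bounded for $t\ge0$, and all derivatives are uniformly bounded for $t\ge1$.
Moreover, $y(t)$ depends continuously on the datum in $W^{1,\infty}$, uniformly
on bounded time intervals. Indeed, large constants are barriers by
\eqref{eq:G}. The Dirichlet heat semigroup satisfies
\[
\|\partial_xe^{t\Delta}g\|_\infty\le Ct^{-1/2}\|g\|_\infty,\qquad
\|\partial_xe^{t\Delta}g\|_\infty\le\|g'\|_\infty\quad\text{if }g(0)=g(\Lambda)=0,
\]
so Duhamel's formula gives existence, the gradient bound and continuous
dependence. Schauder estimates give the rest. In particular,
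Theorem~\ref{thm:sturm} applies to the difference of two such solutions.

The next lemma is a weak form of the convergence theorem of Zelenyak and Matano
\cite{Ze,Ma0}.

\begin{lem}\label{lem:omega}
For each such solution $y$ of \eqref{eq:aux} there are $t_n\to\infty$ and an
equilibrium $e$ of \eqref{eq:aux} with $y(t_n)\to e$ in $C^1([0,\Lambda])$.
\end{lem}

\begin{proof}
We may assume $y_t(1,\cdot)\not\equiv0$. Theorem~\ref{thm:sturm}(b), applied to
$y_t$, shows that $y_{tx}(t,0)\ne0$ for large $t$. Hence $y_x(t,0)$ converges as
$t\to\infty$. Along a sequence $t_n\to\infty$, the translates $y(t_n+\cdot)$
converge locally, with all derivatives, to a solution $\widetilde y$. Then
$\widetilde y_t$ has a multiple zero at $x=0$ at every time. By
Theorem~\ref{thm:sturm}(b), $\widetilde y_t(0,\cdot)\equiv0$.
\end{proof}

\section{Steady States and Their Intersection Numbers}\label{sec:ss}

\subsection{The shooting curve and the components of $\mcS$}
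The set $I$ is open and contains $0$. Define
\[
\Gamma:I\to\R^2,\qquad\Gamma(s):=(\phi_s(b),\phi_s'(b)).
\]

\begin{lem}\label{lem:ode}
\begin{itemize}
\item[(a)] If $|\phi_s(\bar x)|>r$, then $|\phi_s|$ is strictly increasing on
$[\bar x,\ell(s))$.
\item[(b)] If $\ell(s)<\infty$, then $|\phi_s(x)|\to\infty$ as
$x\uparrow\ell(s)$.
\item[(c)] $\Gamma$ is a proper smooth embedding. In particular,
$|\Gamma(s)|\to\infty$ when $s\in I$ tends to a point of $B$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Suppose $\phi_s(\bar x)>r$. Since $\phi_s(0)=0$, there is an earlier point
at which $\phi_s>r$ and $\phi_s'>0$. At a first subsequent zero of $\phi_s'$ we
would have $\phi_s''=-F(\phi_s)>0$ by \eqref{eq:sign}, which is impossible. The
case $\phi_s(\bar x)<-r$ is symmetric.

(b) Where $|\phi_s|\le K$, we have $|\phi_s''|\le C(K)(1+|\phi_s'|)$. By
Gr\"onwall's inequality, $\ell(s)<\infty$ forces $\phi_s$ to be unbounded, and
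(a) applies.

(c) Uniqueness for \eqref{eq:ode} and for its linearization shows that $\Gamma$
is an injective immersion. Let $\Gamma(s_n)$ be bounded. By (a),
$|\phi_{s_n}|\le\max\{r,|\phi_{s_n}(b)|\}$ on $[0,b]$. Gr\"onwall's inequality,
applied backwards from $b$, then bounds $\phi_{s_n}$ in $C^2([0,b])$. A
subsequence converges in $C^1([0,b])$ to a solution on $[0,b]$, so a
subsequence of $s_n$ converges in $I$. Thus $\Gamma$ is proper, and hence an
embedding.
\end{proof}

The next lemma is essentially \cite[Lemma~5.3]{PBB}.

\begin{lem}\label{lem:comp}
The map $\mathbf s=(s_L,s_R):\mcS\to I_L\times I_R$ is onto. Two steady states
$u_0,u_1$ are in the same component of $\mcS$ if and only if $\mathbf s(u_0)$
and $\mathbf s(u_1)$ are in the same component of $I_L\times I_R$. In that case
they are joined by a $C^1$ path in $\mcS$.
\end{lem}

\begin{proof}
For $(s,s')\in I_L\times I_R$, let $\Sigma(s,s')\in\mcS$ be equal to $\phi_s^L$
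on $[0,b]$, to $\phi^R_{s'}(1-\cdot)$ on $[c,1]$, and to the quintic Hermite
interpolant on $[b,c]$. Then $\Sigma$ is a smooth right inverse of $\mathbf s$.
The ``only if'' part follows from the continuity of $\mathbf s$. Conversely, the
components of $I_L\times I_R$ are rectangles, and
$g_j:=u_j-\Sigma(\mathbf s(u_j))$ vanishes outside $\omega$. Hence
\[
\overline u(\tau):=\Sigma\big((1-\tau)\mathbf s(u_0)+\tau\mathbf s(u_1)\big)
+(1-\tau)g_0+\tau g_1
\]
is the required path.
\end{proof}

\subsection{Intersection numbers}
For $\sigma\in B$ and $s\in I$, let
\[
Z_\sigma(s):=\#\{x\in(0,\ell(\sigma)):\phi_\sigma(x)=\phi_s(x)\}.
\]
The zeros of $\phi_\sigma-\phi_s$ are simple, and by Lemma~\ref{lem:ode}(b)
there are none near $\ell(\sigma)$. So $Z_\sigma(s)$ is finite. Let
$0=x_0<x_1<\dots<x_n$ be the zeros of $\phi_\sigma$, where $n=Z_\sigma(0)$, and
put $\sigma_j:=\phi_\sigma'(x_j)$. The $\sigma_j$ alternate in sign. Since
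\eqref{eq:ode} is autonomous, $\ell(\sigma_j)=\ell(\sigma)-x_j$. Therefore
\[
\sigma_0=\sigma,\qquad\sigma_j\in B,\qquad P(\sigma_j)=\sigma_{j+1}\ \ (j<n),
\]
and $P(\sigma_n)$ is undefined.

\begin{lem}\label{lem:Z}
For $\sigma\in B$ and $s\in I$,
\begin{equation}\label{eq:Z}
Z_\sigma(s)=n-\chi_{\ang s}(\sigma_0)-2\sum_{j=1}^n\chi_{\ang s}(\sigma_j).
\end{equation}
In particular:
\begin{itemize}
\item[(a)] if $\sigma$ lies between $s\in I$ and $s'\in I$, then
$Z_\sigma(s)-Z_\sigma(s')$ is odd;
\item[(b)] if $n=0$, then $\sigma\notin\ang s$ for every $s\in I$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $\bar x<\ell(\sigma)$ such that $|\phi_\sigma|>\max_{[0,b]}|\phi_s|$ on
$[\bar x,\ell(\sigma))$. For $\lambda\in[0,1]$ and $x\in[0,\bar x]$, set
\[
V_\lambda(x)=(V_\lambda^1(x),V_\lambda^2(x))
:=\big(\phi_\sigma(x)-\phi_s(\lambda x),\
\phi_\sigma'(x)-\phi_s'(\lambda x)\big).
\]
If $V_\lambda(x)=0$, then $\ell(\sigma)-x=\ell(s)-\lambda x$ by autonomy. This
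is impossible, because $\ell(\sigma)\le b<\ell(s)$. We can therefore write
$V_\lambda=\varrho_\lambda(\sin\theta_\lambda,\cos\theta_\lambda)$, where
$\varrho_\lambda$ has the sign of $\sigma-s$, the angle $\theta_\lambda(x)$ is
continuous in $(\lambda,x)$, and $\theta_\lambda(0)=0$. Since
$V^1_\lambda(\bar x)\ne0$, the integer
$\lfloor\theta_\lambda(\bar x)/\pi\rfloor$ does not depend on $\lambda$.

We have $\theta_\lambda\in\pi\mathbb Z$ exactly at the zeros of $V_\lambda^1$,
and there $\theta_\lambda'=(V_\lambda^1)'/V_\lambda^2$. For $\lambda=1$ this
derivative is $1$, so the integer equals $Z_\sigma(s)$. For $\lambda=0$ the
zeros are $x_0,\dots,x_n$, and $\theta_0'(x_j)=\sigma_j/(\sigma_j-s)$. This is
negative if $\sigma_j\in\ang s$ and positive otherwise. Hence
$\lfloor\theta_0/\pi\rfloor$ equals $-\chi_{\ang s}(\sigma_0)$ on a right
neighbourhood of $0$, and changes by $1-2\chi_{\ang s}(\sigma_j)$ across $x_j$
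for $j\ge1$. This proves \eqref{eq:Z}.

In case (a), $\sigma\ne0$ belongs to exactly one of $\ang s$ and $\ang{s'}$.
Assertion (b) follows from $Z_\sigma(s)\ge0$.
\end{proof}

Along a solution of \eqref{eq:ode}, the energy satisfies
\begin{equation}\label{eq:E}
E:=\tfrac12(\phi')^2+W(\phi),\qquad E'=\alpha\phi^\delta(\phi')^2 .
\end{equation}

\begin{lem}\label{lem:mono}
If $\delta$ is odd and $s<0$, then $\phi_s'<0$ on $[0,\ell(s))$. For every
$\delta$ and every $\sigma\in B$, we have $|\sigma_1|\le|\sigma_j|$ for
$1\le j\le n$.
\end{lem}

\begin{proof}
If $\delta$ is odd, then $F>0$ on $(-\infty,0)$. For $s<0$, a first zero of
$\phi_s'$ would give $\phi_s''=-F(\phi_s)<0$, which is impossible. It follows
that $n\le1$ for every $\sigma\in B$.

If $\delta$ is even and $\alpha>0$, then $E$ is nondecreasing and
$E(x_j)=\sigma_j^2/2$.

If $\delta$ is even and $\alpha<0$, we claim that $n=0$. Otherwise
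$\phi_\sigma$ has a critical point in $(0,x_1)$, with value $m\ne0$. Beyond this
point $E<W(m)=W(-m)$, so $|\phi_\sigma|\ne|m|$. Thus $|\phi_\sigma|<|m|$ on
$[x_1,\ell(\sigma))$, contrary to Lemma~\ref{lem:ode}(b).
\end{proof}

\begin{lem}\label{lem:equiv}
For $s,s'\in I$ the following are equivalent.
\begin{itemize}
\item[(Z)] $Z_\sigma(s')\le Z_\sigma(s)$ for every $\sigma\in B$.
\item[(P)] For every $\sigma\in B\cap\ang s$, either $\sigma\in\ang{s'}$, or
$P(\sigma)$ is defined and belongs to $\ang{s'}$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose first that $ss'\ge0$. As $P$ reverses signs, (P) means
$B\cap\ang s\subset\ang{s'}$. This implies (Z), by comparing \eqref{eq:Z} term by
term. If instead some $\sigma\in B\cap\ang s$ is not in $\ang{s'}$, then
$\ang{s'}\subset\ang s$, and \eqref{eq:Z} gives $Z_\sigma(s')>Z_\sigma(s)$.

Now suppose that $ss'<0$. If (P) holds, then $\sigma_j\in\ang s$ implies $j<n$
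and $\sigma_{j+1}\in\ang{s'}$. So (Z) follows from \eqref{eq:Z}. Conversely,
assume (Z) and let $\sigma\in B\cap\ang s$. Then
$Z_\sigma(s')\le Z_\sigma(s)<n$, so $\sigma_j\in\ang{s'}$ for some $j$. This $j$
is odd because of the signs, and Lemma~\ref{lem:mono} gives
$P(\sigma)=\sigma_1\in\ang{s'}$.
\end{proof}

\section{On the Lack of Approximate Controllability Between Steady States}
\label{sec:nec}

\begin{prop}\label{prop:nec}
If $u_1\in\mcS$ is approximately reachable from $u_0\in\mcS$, then
\begin{equation}\label{eq:ineq}
Z_\sigma(s_L(u_1))\le Z_\sigma(s_L(u_0))\qquad\text{for every }\sigma\in B.
\end{equation}
\end{prop}

\begin{proof}
Fix $\sigma\in B$ and let $k:=Z_\sigma(s_L(u_1))$. There are $k+1$ disjoint
compact intervals of positive length in $(0,\ell(\sigma))$ on which
$u_1-\phi_\sigma$ is nonzero, with alternating signs. Choose a trajectory $u$
from $u_0$ with $\|u(T)-u_1\|_{L^2}$ so small that $u(T)-\phi_\sigma$ has the
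same sign as $u_1-\phi_\sigma$ at some point of each interval.

The function $u$ is bounded. By Lemma~\ref{lem:ode}(b), there is
$\bar x<\ell(\sigma)\le b$, to the right of all these intervals, with
$|\phi_\sigma(\bar x)|>\max|u|$. On $[0,T]\times[0,\bar x]$ the control does not
act, and $y:=u-\phi_\sigma$ satisfies $y_t=y_{xx}+a_1y_x+a_0y$ with
\[
a_1=-\alpha u^\delta,\qquad
a_0=\int_0^1\Big(F'(\phi_\sigma+\lambda y)
-\alpha\delta(\phi_\sigma+\lambda y)^{\delta-1}\phi_\sigma'\Big)d\lambda .
\]
These coefficients are bounded. They are smooth for $t>0$, since $u$ is smooth
on $(0,T]\times[0,b)$ by local parabolic regularity. Also $y(t,0)=0$ and
$y(t,\bar x)\ne0$ for all $t$. By Theorem~\ref{thm:sturm}(a),
$u_0-\phi_\sigma$ has at least $k$ zeros in $(0,\bar x)$.
\end{proof}

\section{Exact Controllability Between Steady States via an Auxiliary Equation}
\label{sec:suf}

\subsection{Reduction of the problem}
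We first deal with motion inside a component.

\begin{lem}\label{lem:stair}
Let $\overline u\in C^1([0,1];C^2([0,1]))$ be a path in $\mcS$ from $u_0$ to
$u_1$. For all large $T$ there is a trajectory from $u_0$ satisfying
\eqref{eq:track}.
\end{lem}

\begin{proof}
Let $m:=\lfloor T\rfloor$. The states $\overline u(j/m)$ are uniformly bounded
in $C^1$, and consecutive ones are at distance $O(1/m)$ in $H_0^1$. For large
$T$ and $0\le j<m$, apply Lemma~\ref{lem:local} on $[j,j+1]$ with the constant
trajectory $\overline u((j+1)/m)$. It steers $\overline u(j/m)$ to
$\overline u((j+1)/m)$, and the solution stays within $O(1/m)$ of the latter in
$H_0^1$. Put $u=u_1$ on $[m,T]$. Since $|(j+1)/m-t/T|\le2/m$ for $t\in[j,j+1]$,
and $|1-t/T|\le1/m$ for $t\in[m,T]$, we obtain \eqref{eq:track}.
\end{proof}

We shall change the two slopes one after the other. It therefore suffices to
prove the following converse of Proposition~\ref{prop:nec}.

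\begin{prop}\label{prop:suf}
If $u_0,u_1\in\mcS$ satisfy $s_R(u_0)=s_R(u_1)$ and \eqref{eq:ineq}, then
$u_0\leadsto u_1$.
\end{prop}

By Lemmas~\ref{lem:comp} and~\ref{lem:stair}, we may assume that $s_L(u_0)$ and
$s_L(u_1)$ lie in different components of $I$. Denote the smaller of these
slopes by $s_-$ and the larger by $s_+$. By \eqref{eq:ineq},
\begin{equation}\label{eq:onesign}
\sigma\mapsto Z_\sigma(s_+)-Z_\sigma(s_-)
\text{ does not take both positive and negative values on }B.
\end{equation}

\subsection{Construction of the auxiliary equation}

\begin{lem}\label{lem:arc}
There is a smooth embedded compact arc $\mcC\subset\R^2$, with endpoints
$\Gamma(s_-)$ and $\Gamma(s_+)$, such that for each component $J$ of $I$ the arc
meets $\Gamma(J)$ in at most one point, and does so transversally.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:ode}(c), $\Gamma(I)$ is a closed submanifold of $\R^2$. Each
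curve $\Gamma(J)$ has a tubular neighbourhood which misses the other curves.
Call the components of $\R^2\setminus\Gamma(I)$ \emph{faces}. Each of the two
halves of the tubular neighbourhood of $\Gamma(J)$ lies in one face, which we
call \emph{adjacent} to $\Gamma(J)$. The faces and the tubular neighbourhoods
form an open cover of the connected space $\R^2$. Hence the adjacency graph of
faces and curves is connected. Take a shortest path
\[
\Gamma(J_0),\ \Omega_1,\ \Gamma(J_1),\ \dots,\ \Omega_m,\ \Gamma(J_m),
\qquad s_-\in J_0,\quad s_+\in J_m,
\]
in this graph. Its vertices are distinct.

For $0<j<m$, choose a short segment crossing $\Gamma(J_j)$ orthogonally from
$\Omega_j$ to $\Omega_{j+1}$. Choose also short normal segments from
$\Gamma(s_-)$ into $\Omega_1$ and from $\Gamma(s_+)$ into $\Omega_m$. In each
connected open set $\Omega_j$, join the two free ends by a polygonal path,
remove loops and round the corners. The faces are disjoint, so the resulting
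pieces form the required arc.
\end{proof}

We now realize $\mcC$ as a Dirichlet condition at the end of a longer interval.
Write $N(z,p):=F(z)-\alpha z^\delta p$.

\begin{lem}\label{lem:real}
There are $\Lambda>1$ and $G\in C^\infty([0,\Lambda]\times\R^2)$ satisfying
\eqref{eq:G} such that:
\begin{itemize}
\item[(a)] $G(x,z,p)=N(z,p)$ for $x\le b$;
\item[(b)] for each $x\in[b,\Lambda]$, the flow
$H_x:(y,y')(b)\mapsto(y,y')(x)$ of
\begin{equation}\label{eq:auxode}
y''+G(x,y,y')=0
\end{equation}
is a diffeomorphism of $\R^2$ onto itself;
\item[(c)] $H_\Lambda(\mcC)$ is a segment of the axis $\{0\}\times\R$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1.} Fix a smooth $\zeta:\R\to[0,1]$ with $\zeta=1$ on $(-\infty,0]$
and $\zeta=0$ on $[1,\infty)$. The function
\[
G_1(x,z,p):=\zeta\big((x-b)(1+N(z,p)^2)\big)\,N(z,p)
\]
is smooth, equals $N$ for $x\le b$, and vanishes for $x\ge b+1$. It satisfies
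$|G_1|\le|N|$, and $|G_1|\le(x-b)^{-1/2}$ for $x>b$. We seek $G=G_1+G_2$, where
$G_2$ is smooth, vanishes for $x\le b$, and satisfies $|G_2|\le C(1+|z|)$. As
$(x-b)^{-1/2}$ is integrable, solutions of \eqref{eq:auxode} cannot blow up in
$[b,\Lambda]$ in either direction. So (a) and (b) hold for any such $G_2$.

For $x\le b+2$ put $G_2:=(1-\zeta(x-b))z$. This determines $H_{b+2}$, and
\eqref{eq:auxode} reads $y''+y=0$ on $[b+1,b+2]$.

\emph{Step 2.} Let $\Phi$ be a smooth diffeomorphism of $\R^2$ such that
$\Phi-\mathrm{id}$ has compact support and small $C^1$ norm. For
$x\in[0,2\pi]$ and $\xi\in\R^2$, set
\[
U(x,\xi):=(\cos x,\sin x)\cdot
\Big(\xi+\big(1-\zeta(x-1)\big)\big(\Phi(\xi)-\xi\big)\Big).
\]
For each $x$, the map $\xi\mapsto(U,U_x)(x,\xi)$ is a rotation plus a compactly
supported map with Lipschitz constant less than $1$. It is thus a
diffeomorphism of $\R^2$, and the identity $g(x,U,U_x):=-U_{xx}$ defines a
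smooth function $g$ on $[0,2\pi]\times\R^2$. We have $g(x,z,p)=z$ if
$x\notin(1,2)$ or if $|(z,p)|$ is large. Moreover, $(U,U_x)$ equals $\xi$ at
$x=0$ and $\Phi(\xi)$ at $x=2\pi$. Hence $\Phi$ is the flow of
$y''+g(x,y,y')=0$ from $0$ to $2\pi$.

\emph{Step 3.} A smooth embedded arc $\kappa:[0,1]\to\R^2$ is isotopic to a
segment through the arcs
$\theta\mapsto\kappa(0)+(\kappa(\tau\theta)-\kappa(0))/\tau$, $0<\tau\le1$. A
rigid motion takes this segment into $\{0\}\times\R$. By the isotopy extension
theorem \cite[Chapter~8]{Hi}, there is a compactly supported smooth isotopy
$(\Phi^\tau)_{0\le\tau\le1}$ of $\R^2$ such that $\Phi^0=\mathrm{id}$ and
$\Phi^1(H_{b+2}(\mcC))$ is a segment of $\{0\}\times\R$. For large $m$, Step~2
applies to each of the maps $\Phi^{j/m}\circ(\Phi^{(j-1)/m})^{-1}$,
$1\le j\le m$. Put $\Lambda:=b+2+2\pi m$, and define $G_2$ on $[b+2,\Lambda]$ by
placing the corresponding functions $g$ one after another. Then $G_2$ is smooth
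and $H_\Lambda=\Phi^1\circ H_{b+2}$, so (c) holds.

Finally, multiply $G_2$ by a function in $C_c^\infty(\R^2)$ of $(z,p)$ which
equals $1$ on the compact set $\bigcup_{x\in[b,\Lambda]}H_x(\mcC)$. This
preserves (a)--(c), and \eqref{eq:G} now follows from \eqref{eq:sign}.
\end{proof}

\subsection{Absence of blocking equilibria}
Fix $\mcC$, $\Lambda$ and $G$ as above. For $s\in I$, let $y_s$ be the solution
of \eqref{eq:auxode} on $[0,\Lambda]$ which equals $\phi_s$ on $[0,b]$. Every
equilibrium of \eqref{eq:aux} is of this form. By Lemma~\ref{lem:real}(c),
\[
v:=y_{s_-}\qquad\text{and}\qquad w:=y_{s_+}
\]
are equilibria, and $H_\Lambda(\mcC)$ is the segment with endpoints
$(0,v'(\Lambda))$ and $(0,w'(\Lambda))$.

Let $k$ be the number of zeros of $w-v$ in $(0,\Lambda)$. Let $\mcK$ be the set
of $y\in C^1([0,\Lambda])$ such that $y(0)=y(\Lambda)=0$, $y'(0)>0$, $y$ has
exactly $k$ zeros in $(0,\Lambda)$, and all its zeros in $[0,\Lambda]$ are
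simple. Then $w-v\in\mcK$.

\begin{lem}\label{lem:block}
Under \eqref{eq:onesign}, no equilibrium $e$ of \eqref{eq:aux} satisfies both
$e-v\in\mcK$ and $w-e\in\mcK$.
\end{lem}

\begin{proof}
Suppose that $e=y_{\bar s}$ does. Then $s_-<\bar s<s_+$. Both
$(e-v)'(\Lambda)$ and $(w-e)'(\Lambda)$ have the sign $(-1)^{k+1}$, so
$\Gamma(\bar s)$ is an interior point of $\mcC$. Let $J$ be the component of $I$
containing $\bar s$. By Lemma~\ref{lem:arc}, $\Gamma(J)$ meets $\mcC$ only at
$\Gamma(\bar s)$. In particular $s_\pm\notin J$, and both endpoints of $J$
belong to $B\cap(s_-,s_+)$.

For $(s,x)\in J\times[0,\Lambda]$, write
\[
(y_s-v,\ y_s'-v')=\varrho_1(\sin\theta_1,\cos\theta_1),\qquad
(w-y_s,\ w'-y_s')=\varrho_2(\sin\theta_2,\cos\theta_2),
\]
with $\varrho_j>0$, $\theta_j$ continuous and $\theta_j(s,0)=0$. As in the proof
of Lemma~\ref{lem:Z}, $\lfloor\theta_j(s,x)/\pi\rfloor$ counts the zeros in
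$(0,x]$ of the corresponding difference. Set $D:=\theta_2-\theta_1$. Let
$\Delta_x\subset\R^2$ be the closed segment joining $(v,v')(x)$ to $(w,w')(x)$.
If $D(s,x)=0$, the two vectors above point in the same direction. Hence
\begin{equation}\label{eq:D}
D(s,x)=0\ \Longrightarrow\ \Gamma(s)\in H_x^{-1}(\Delta_x),
\qquad x\in[b,\Lambda].
\end{equation}

\emph{Step 1: the sign of $D$ at $x=\Lambda$.} We have
$\theta_1(\bar s,\Lambda)=\theta_2(\bar s,\Lambda)=(k+1)\pi$. Since
$H_\Lambda^{-1}(\Delta_\Lambda)=\mcC$, \eqref{eq:D} shows that $\bar s$ is the
only zero of $D(\cdot,\Lambda)$ in $J$. Using $v(\Lambda)=w(\Lambda)=0$, we find
\[
(\varrho_1\varrho_2\sin D)(s,\Lambda)
=-y_s(\Lambda)\,\big(w'(\Lambda)-v'(\Lambda)\big).
\]
The transversality in Lemma~\ref{lem:arc} gives $\partial_sy_s(\Lambda)\ne0$ at
$s=\bar s$. Therefore $D(\cdot,\Lambda)$ is positive on one component of
$J\setminus\{\bar s\}$ and negative on the other.

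\emph{Step 2: the sign of $D$ at $x=b$.} Let $\sigma$ be an endpoint of $J$. The
set $\bigcup_{x\in[b,\Lambda]}H_x^{-1}(\Delta_x)$ is compact, whereas
$|\Gamma(s)|\to\infty$ as $s\to\sigma$ in $J$. By \eqref{eq:D}, for $s$ near
$\sigma$ the function $D(s,\cdot)$ has no zero in $[b,\Lambda]$. So $D(s,b)$ has
the sign of $D(s,\Lambda)$.

\emph{Step 3: counting zeros.} Let
$K:=\max\{r,\|v\|_\infty,\|w\|_\infty\}$, and choose $\bar x<\ell(\sigma)$ with
$|\phi_\sigma(\bar x)|>K$. As $s\to\sigma$, we have $\phi_s\to\phi_\sigma$ in
$C^1([0,\bar x])$. By Lemma~\ref{lem:ode}(a), $|\phi_\sigma|>K$ on
$[\bar x,\ell(\sigma))$, and $|\phi_s|>K$ on $[\bar x,b]$ for $s\in J$ near
$\sigma$. The zeros of $\phi_\sigma-v$ and $w-\phi_\sigma$ in $[0,\bar x]$ are
simple. Consequently, for such $s$,
\[
\lfloor\theta_1(s,b)/\pi\rfloor=Z_\sigma(s_-),\qquad
\lfloor\theta_2(s,b)/\pi\rfloor=Z_\sigma(s_+).
\]
These integers differ, by Lemma~\ref{lem:Z}(a). Hence
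$Z_\sigma(s_+)-Z_\sigma(s_-)$ has the sign of $D(s,b)$. By Steps~1 and~2, this
difference is positive at one endpoint of $J$ and negative at the other, which
contradicts \eqref{eq:onesign}.
\end{proof}

\subsection{Orbits passing near both equilibria}
Let $0=p_0<p_1<\dots<p_{k+1}=\Lambda$ be the zeros of $w-v$. For $0\le j\le k$,
set $\psi_j:=(w-v)\chi_{[p_j,p_{j+1}]}$. This function is Lipschitz and has the
sign $(-1)^j$ on $(p_j,p_{j+1})$. For $\xi=(\xi_0,\dots,\xi_k)\in\R^{k+1}$, let
$y^\xi$ be the solution of \eqref{eq:aux} with
\[
y^\xi(0)=v+\sum_{j=0}^k\xi_j\psi_j .
\]
Then $y^0\equiv v$ and $y^{\one}\equiv w$, where $\one=(1,\dots,1)$.

\begin{lem}\label{lem:conn}
Under \eqref{eq:onesign}, for every $\epsilon>0$ there are
$\xi\in[0,1]^{k+1}$ and $t_0,t_1\ge1$ such that
\[
\|y^\xi(t_0)-v\|_{C^1}<\epsilon,\qquad\|y^\xi(t_1)-w\|_{C^1}<\epsilon .
\]
\end{lem}

\begin{proof}
\emph{Step 1.} Let $T>1$ and $\xi\ne\xi'$, and suppose that
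$y:=y^\xi-y^{\xi'}$ satisfies $y(T,p_j)=0$ for $1\le j\le k$. We claim that
$y_x(1,0)\ne0$, and that
\begin{equation}\label{eq:order}
y_x(1,0)>0\ \Longrightarrow\ y(t)\in\mcK\ \text{ for }0<t<T,
\ \text{ and }\ \xi_j>\xi_j'\ \text{ for all }j.
\end{equation}
The function $y(0)=\sum(\xi_j-\xi_j')\psi_j$ cannot take alternating signs at
$k+2$ points. By Theorem~\ref{thm:sturm}(b), there are arbitrarily small $t>0$
at which all zeros of $y(t)$ are simple. At such times $y(t)$ has at most $k$
interior zeros, by Theorem~\ref{thm:sturm}(a). At time $T$ it has at least $k$.
Thus $y(t)$ has exactly $k$ interior zeros for $0<t\le T$, and no multiple zero
for $0<t<T$. In particular, $y_x(t,0)$ has a constant nonzero sign on $(0,T)$.

If this sign is positive, then $y(t)\in\mcK$. By Theorem~\ref{thm:sturm}(a),
there are $x_0'<\dots<x_k'$ with $(-1)^jy(0,x_j')>0$. Consecutive points lie in
different nodal intervals of $w-v$, so $x_j'\in(p_j,p_{j+1})$. This gives
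$\xi_j>\xi_j'$ and proves the claim.

\emph{Step 2.} Define a continuous map $\Psi_T:\R^{k+1}\to\R\times\R^k$ by
\[
\Psi_T(\xi):=\Big(y^\xi_x(1,0),\
\big(y^\xi(T,p_j)-v(p_j)\big)_{1\le j\le k}\Big).
\]
It is injective by Step~1. By invariance of domain, it is a homeomorphism onto
an open set. Also $\Psi_T(0)=(s_-,0)$ and $\Psi_T(\one)=(s_+,0)$. If
$\Psi_T(\xi)=(s,0)$ with $s_-<s<s_+$, then \eqref{eq:order}, applied to the
pairs $(\xi,0)$ and $(\one,\xi)$, gives
\begin{equation}\label{eq:between}
\xi\in(0,1)^{k+1},\qquad y^\xi(t)-v\in\mcK,\quad w-y^\xi(t)\in\mcK
\qquad(0<t<T).
\end{equation}
The set $\{s\in[s_-,s_+]:(s,0)\in\Psi_T(\R^{k+1})\}$ is nonempty and relatively
open. It is closed, because all the preimages lie in the compact cube
$[0,1]^{k+1}$. So it is all of $[s_-,s_+]$, and
\[
\mcA_T:=\Psi_T^{-1}\big([s_-,s_+]\times\{0\}\big)\subset[0,1]^{k+1}
\]
is a connected set containing $0$ and $\one$.

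\emph{Step 3.} Let $O_v$ be the set of $\xi\in\R^{k+1}$ such that
$\|y^\xi(t)-v\|_{C^1}<\epsilon$ for some $t\ge1$, and define $O_w$ likewise.
These sets are open, with $0\in O_v$ and $\one\in O_w$. We claim that
$\mcA_T\subset O_v\cup O_w$ for some $T$.

Otherwise, there are $T_n\to\infty$ and
$\xi^n\in\mcA_{T_n}\setminus(O_v\cup O_w)$. A subsequence converges to some
$\xi\notin O_v\cup O_w$. By \eqref{eq:between}, $y^\xi(t)-v$ and $w-y^\xi(t)$
belong to the $C^1$ closure of $\mcK$ for all $t\ge1$. Lemma~\ref{lem:omega}
then gives an equilibrium $e\notin\{v,w\}$ with $e-v$ and $w-e$ in this closure.
By uniqueness for \eqref{eq:auxode}, these two functions have only simple zeros
in $[0,\Lambda]$. Hence they belong to $\mcK$, contrary to
Lemma~\ref{lem:block}.

The claim is proved. Since $\mcA_T$ is connected, it contains a point of
$O_v\cap O_w$.
\end{proof}

\subsection{Proof of the main results}

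\begin{proof}[Proof of Proposition~\ref{prop:suf}]
Choose $\eta\in C^\infty([0,1])$ with $\eta=1$ on $[0,b]$ and $\eta=0$ on
$[c,1]$. For a function $y$ on $[0,\Lambda]$, set
\[
\mcE y:=\eta y+(1-\eta)u_0\qquad\text{on }[0,1].
\]
Then $\mcE v$ and $\mcE w$ are steady states with left slopes $s_-$ and $s_+$,
and with right slope $s_R(u_0)$. By Lemma~\ref{lem:real}(a),
$t\mapsto\mcE y^\xi(t)$ is a trajectory of \eqref{eq:sys} for $t\ge1$. Its $C^1$
norm in $x$ is bounded by a constant $K$ independent of $t\ge1$ and
$\xi\in[0,1]^{k+1}$.

Take $\xi,t_0,t_1$ from Lemma~\ref{lem:conn}. Since $v\ne w$ are equilibria,
continuous dependence shows that $|t_1-t_0|>1$ when $\epsilon$ is small. For
small $\epsilon$ we also have
\[
\|\mcE y^\xi(t_0)-\mcE v\|_{H_0^1}\le1/C_K,\qquad
\|\mcE y^\xi(t_1)-\mcE w\|_{H_0^1}\le1/C_K,
\]
with $C_K$ as in Lemma~\ref{lem:local}. Suppose that $t_0<t_1$. By that lemma we
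can steer $\mcE v$ to $\mcE y^\xi(t_0+1)$. We then follow $\mcE y^\xi$ until time
$t_1$, and use the lemma again to reach $\mcE w$. Thus $\mcE v\leadsto\mcE w$.
If $t_1<t_0$, the same argument gives $\mcE w\leadsto\mcE v$.

By Lemma~\ref{lem:comp}, $\mcE v$ and $\mcE w$ lie, in some order, in the
components of $u_0$ and $u_1$. Lemma~\ref{lem:stair} now shows that
$u_0\leadsto u_1$ or $u_1\leadsto u_0$. In the second case,
Proposition~\ref{prop:nec} and \eqref{eq:ineq} would give
$Z_\sigma(s_-)=Z_\sigma(s_+)$ for all $\sigma\in B$. But $B\cap(s_-,s_+)$ is
nonempty, so this contradicts Lemma~\ref{lem:Z}(a). Hence $u_0\leadsto u_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (i). Proposition~\ref{prop:nec}, Lemma~\ref{lem:equiv} and
their reflections show that (i) implies (iii).

Assume (iii). By Lemma~\ref{lem:comp}, there is $u_*\in\mcS$ with
$s_L(u_*)=s_L(u_1)$ and $s_R(u_*)=s_R(u_0)$. Lemma~\ref{lem:equiv} and
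Proposition~\ref{prop:suf} give $u_0\leadsto u_*$, and their reflections give
$u_*\leadsto u_1$. This proves (ii). The last assertions of the theorem are
Lemmas~\ref{lem:comp} and~\ref{lem:stair}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) Condition (iii) is vacuous when $u_0=0$.

(b) If each state is reachable from the other, then equality holds in
\eqref{eq:ineq} and in its reflection. By Lemma~\ref{lem:Z}(a), no point of
$B_i$ lies between $s_i(u_0)$ and $s_i(u_1)$. Lemma~\ref{lem:comp} puts the two
states in one component. The converse is part of Theorem~\ref{thm:main}, and the
assertion about $0$ follows from (a).

(c) Let $\delta$ be odd and $s,s'\in I$. By Lemmas~\ref{lem:mono}
and~\ref{lem:Z}(b), neither $\ang s$ nor $\ang{s'}$ contains a negative barrier
slope. If $\sigma\in B\cap\ang s$, then $\sigma>0$, so $P(\sigma)$, when defined,
is a negative barrier slope. Condition (P) therefore reduces to
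$B\cap\ang s\subset\ang{s'}$. In the absence of negative barrier slopes in
$\ang s\cup\ang{s'}$, this says that no $\sigma\in B$ satisfies $s'<\sigma<s$.
The right side is treated by reflection.
\end{proof}

\section{Concluding Remarks}\label{sec:cr}

\subsection{Control Time and Feedback}
Between different components, the time $T_*$ comes from the compactness argument
in Lemma~\ref{lem:conn}. We obtain no estimate for it, and no feedback law for
these transfers.

\subsection{The Number of Components}
Theorem~\ref{thm:comp} does not give the exact number of components when
$\alpha<\alpha_*$. By Lemma~\ref{lem:comp}, this requires counting the
components of the superlevel sets of $\ell_L$ and $\ell_R$.
Theorem~\ref{thm:main} does not depend on this count.

\subsection{Nonstationary Initial States}
The proof of Proposition~\ref{prop:nec} applies to any $u_0\in H_0^1(0,1)$. It
shows that a steady state $u_1$ can be approximated only if $u_0-\phi_\sigma$
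changes sign at least $Z_\sigma(s_L(u_1))$ times on $(0,\ell(\sigma))$ for every
$\sigma\in B$, and similarly on the right. Our proof of sufficiency uses the
stationarity of $u_0$, and we make no claim of sufficiency for other data.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We prove Theorem~\ref{thm:comp}. Here $\alpha>0$, and $\phi_s,\ell,P$ refer to
the left problem. Put
\[
\kappa:=\gamma_-\sqrt{\beta/\gamma},\qquad
h(z):=\kappa z(\gamma_+-z^\delta),\qquad A(z):=\alpha z^\delta-h'(z).
\]
The relation $\phi'=h(\phi)$ is the classical ansatz for explicit fronts of the
GBHE; compare \cite{WZL}. We have $h>0$ on $(0,r)$, $h(r)=0$ and $A(0)<0<A(r)$.
Moreover,
\[
F(z)=\frac\beta\kappa\,h(z)(z^\delta-\gamma_-),\qquad
\frac{\beta\gamma_-}{\kappa}=\kappa\gamma_+,\qquad
\alpha_*=\frac\beta\kappa-(\delta+1)\kappa .
\]
It follows that $\mu:=\phi_s'-h(\phi_s)$ satisfies
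\begin{equation}\label{eq:mu}
\mu'=A(\phi_s)\,\mu+(\alpha-\alpha_*)\,\phi_s^\delta\,h(\phi_s),\qquad\mu(0)=s.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(a)]
Let $\alpha\ge\alpha_*$ and $s>0$. By \eqref{eq:mu}, $\mu>0$, and hence
$\phi_s'>0$, as long as $0\le\phi_s\le r$. Together with
Lemma~\ref{lem:ode}(a), this shows that $\phi_s$ has no positive zero. The same
is true for $s<0$, by Lemma~\ref{lem:mono} if $\delta$ is odd, and by
$\phi_{-s}=-\phi_s$ if $\delta$ is even.

So no nontrivial solution of the left differential equation has two zeros.
Reversing $x$, the same holds for the right equation. By Lemma~\ref{lem:Z}(b),
$\ang s\subset I_i$ for all $s\in I_i$ and $i=L,R$. Thus $I_L$ and $I_R$ are
intervals, and $\mcS$ is connected by Lemma~\ref{lem:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(b)]
Let $0<\alpha<\alpha_*$, so that $\gamma_-<\gamma_+$.

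\emph{Step 1: three types of orbit.} Let $s>0$. By \eqref{eq:E}, $E$ increases
from $s^2/2>0$ as long as $\phi_s>0$. The potential $W$ decreases from $0$ on
$[0,\gamma_-^{1/\delta}]$ and increases on $[\gamma_-^{1/\delta},r]$.

Suppose that $\phi_s'$ has a first zero, at which $\phi_s=M(s)$. Then $M(s)<r$,
by \eqref{eq:sign} and uniqueness, and $W(M(s))>0$. Hence $F(M(s))>0$ and
$W<W(M(s))$ on $[0,M(s))$. So $\phi_s$ next decreases, with
$(\phi_s')^2\ge2(W(M(s))-W(\phi_s))$, and returns to $0$. Let $S_1$ be the set of
these $s$.

For the other $s>0$ we have $\phi_s'>0$ throughout. If $\phi_s$ stays below $r$,
then $(\phi_s,\phi_s')$ tends to a rest point of positive energy, which must be
$(r,0)$. Let $S_2$ be the set of these $s$, and let $S_3$ be the set of the
remaining $s>0$, for which $\phi_s$ increases past $r$.

The sets $S_1$ and $S_3$ are open, and $S_3$ contains all $s>0$ with
$s^2/2>\max_{[0,r]}W$. Since $F'(r)<0$, the point $(r,0)$ is a hyperbolic
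saddle, so $S_2$ has at most one element.

\emph{Step 2: $S_1$ is nonempty.} Choose $z_1\in(0,r)$ with $A\le0$ on
$[0,z_1]$, and let
\[
0<s<\min\Big\{1,\
(\alpha_*-\alpha)\int_0^{z_1}\frac{z^\delta h(z)}{1+h(z)}\,dz\Big\}.
\]
Suppose $s\notin S_1$. If $\mu\ge0$ until $\phi_s$ reaches $z_1$, then
\eqref{eq:mu} gives $\mu\le1$, and so $0<\phi_s'\le1+h(\phi_s)$, on that
interval. Integrating \eqref{eq:mu} with $z=\phi_s$ as the variable gives
$\mu<0$ at $z=z_1$, a contradiction. Hence $\mu$ is negative at some point where
$\phi_s\le z_1$. By \eqref{eq:mu} it stays negative as long as $\phi_s\le r$.
Since $h(r)=0$ and $\phi_s'>0$, the level $r$ is never reached. Thus $s\in S_2$
and $\mu\to0$. But $A(r)>0$, so $\mu$ is eventually negative and decreasing,
which is again a contradiction.

By the connectedness of $(0,\infty)$, there is now $s_*>0$ with
\[
S_1=(0,s_*),\qquad S_2=\{s_*\},\qquad S_3=(s_*,\infty).
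\]
Also $\ell(s_*)=\infty$ and $0<s_*^2/2<W(r)$.

\emph{Step 3: blow-up.} We claim that $\ell(s)<\infty$ if $|s|>s_*$, and also if
$\delta$ is odd and $s<0$. By symmetry in the even case, it suffices to treat
$s>s_*$, and $s<0$ with $\delta$ odd. In both cases there are $\bar x$ and
$\nu_0>0$ such that $\psi:=|\phi_s|$ satisfies
\[
\psi>0,\qquad\psi'>0,\qquad
\psi''\ge-\alpha\psi^\delta\psi'+\nu_0\psi^{2\delta+1}
\qquad\text{on }[\bar x,\ell(s)).
\]
Choose $\nu>0$ so small that $\alpha\nu+(\delta+1)\nu^2<\nu_0$ and
$\psi'>\nu\psi^{\delta+1}$ at $\bar x$. The function $\psi'-\nu\psi^{\delta+1}$
has a positive derivative wherever it vanishes, so it remains positive. Hence
$\psi$ blows up at a finite point.

On $(0,s_*)$ the function $Q:=-P$ is continuous, and by \eqref{eq:E} it satisfies
$Q(s)>s$ and $Q(s)^2/2\ge W(M(s))$. As $s\uparrow s_*$, continuous dependence
gives $M(s)\to r$. Since $W(r)>s_*^2/2$, we conclude that
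\begin{equation}\label{eq:near}
Q(s)>s_*\quad\text{and}\quad\ell(s)<\infty
\qquad\text{for all $s<s_*$ close to $s_*$}.
\end{equation}

\emph{Step 4: scaling.} The function $\phi_s(\lambda\,\cdot)$ solves
\eqref{eq:ode} for the coefficients $(\lambda\alpha,\lambda^2\beta)$. Its initial
slope is $\lambda s$, and it exists on $[0,\ell(s)/\lambda)$. Take $s$ as in
\eqref{eq:near} and $\lambda\ge\ell(s)/b$. For the scaled coefficients,
$\lambda s$ is a barrier slope lying between the points $0$ and $\lambda s_*$ of
$I_L$. By Lemma~\ref{lem:comp}, the set of steady states is disconnected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(c)]
Take $\beta=1$. Then $\alpha_*>0$, and we let $0<\alpha<\min\{1,\alpha_*\}$. The
previous proof applies. In particular $W(r)>0$, and this number does not depend
on $\alpha$.

For $0<s\le s_*$, let $V<\infty$ be the supremum of $|\phi_s'|$ on the first
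interval where $\phi_s>0$. On this interval $\int|\phi_s'|\le2r$. By
\eqref{eq:E}, the energy, which starts below $W(r)$, increases by at most
$2\alpha r^{\delta+1}V$. Hence
\[
\tfrac12V^2\le W(r)-\min_{[0,r]}W+2r^{\delta+1}V,
\]
so $V$ is bounded independently of $\alpha$ and $s$. With a constant $C$
independent of both,
\begin{equation}\label{eq:Q}
Q(s)^2\le s^2+C\alpha\quad(0<s<s_*),\qquad s_*^2\ge2W(r)-C\alpha .
\end{equation}

Fix $\alpha$ so small that $(m+1)C\alpha<2W(r)$. We construct
$s_*=\tau_0>\tau_1>\dots>\tau_m>0$ with
\[
Q(\tau_{j+1})=\tau_j,\qquad\tau_j^2\ge2W(r)-(j+1)C\alpha .
\]
Suppose that $\tau_j$ has been found, with $j<m$. Then $\tau_j^2>C\alpha$, so
$Q(s)<\tau_j$ for small $s$ by \eqref{eq:Q}. For $s$ slightly below $\tau_j$ we
have $Q(s)>\tau_j$. This is \eqref{eq:near} if $j=0$, and follows from
$Q(\tau_j)=\tau_{j-1}$ otherwise. The intermediate value theorem provides
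$\tau_{j+1}$, and \eqref{eq:Q} gives its lower bound.

Since $\delta$ is even, $\ell(s)$ is finite if and only if $\ell(Q(s))$ is
finite. Hence $\ell(\tau_j)=\infty$ for all $j$. By \eqref{eq:near}, $\ell$ is
finite at some point of $(\tau_1,\tau_0)$. For $1\le j<m$, the image of
$(\tau_{j+1},\tau_j)$ under $Q$ contains $(\tau_j,\tau_{j-1})$. By induction,
$\ell$ is finite at some point of each interval $(\tau_{j+1},\tau_j)$. After the
scaling of Step~4 with large $\lambda$, the slopes
$\lambda\tau_0,\dots,\lambda\tau_m$ lie in distinct components of $I_L$.
Lemma~\ref{lem:comp} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{An} S. Angenent, The zero set of a solution of a parabolic equation,
\emph{J. Reine Angew. Math.} 390 (1988), 79--96.

\bibitem{CBD} S. Chowdhury, M. Biswas and R. Dutta, Approximate controllability
of the FitzHugh-Nagumo equation in one dimension, \emph{J. Differential
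Equations} 268 (2020), 3497--3563.

\bibitem{CT} J.-M. Coron and E. Tr\'elat, Global steady-state controllability of
one-dimensional semilinear heat equations, \emph{SIAM J. Control Optim.} 43
(2004), 549--569.

\bibitem{Diaz} J. I. D\'iaz, Obstruction and some approximate controllability
results for the Burgers equation and related problems, in \emph{Control of
Partial Differential Equations and Applications}, Dekker, New York, 1996, 63--76.

\bibitem{DFGZ} A. Doubova, E. Fern\'andez-Cara, M. Gonz\'alez-Burgos and
E. Zuazua, On the controllability of parabolic systems with a nonlinear term
involving the state and the gradient, \emph{SIAM J. Control Optim.} 41 (2002),
798--819.

\bibitem{FR1} B. Fiedler and C. Rocha, Realization of meander permutations by
boundary value problems, \emph{J. Differential Equations} 156 (1999), 282--308.

\bibitem{FR2} B. Fiedler and C. Rocha, Sturm 3-ball global attractors 2: Design
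of Thom-Smale complexes, arXiv:1704.00344.

\bibitem{Hi} M. W. Hirsch, \emph{Differential Topology}, Springer, New York,
1976.

\bibitem{IY} O. Yu. Imanuvilov and M. Yamamoto, Carleman inequalities for
parabolic equations in Sobolev spaces of negative order and exact
controllability for semilinear parabolic equations, \emph{Publ. Res. Inst. Math.
Sci.} 39 (2003), 227--274.

\bibitem{JL} R. Joly and C. Laurent, A note on the semiglobal controllability of
the semilinear wave equation, \emph{SIAM J. Control Optim.} 52 (2014), 439--450.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'ceva,
\emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc.,
Providence, 1968.

\bibitem{LXZ} Z. Liu, S. Xiang and Z. Zhang, Exponential mixing for the
stochastic Allen-Cahn equation with localized white noise, arXiv:2605.06009.

\bibitem{LW} Q. L\"u and Y. Wang, Small-time global exact controllability to
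trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.

\bibitem{Ma0} H. Matano, Convergence of solutions of one-dimensional semilinear
parabolic equations, \emph{J. Math. Kyoto Univ.} 18 (1978), 221--227.

\bibitem{Ma} H. Matano, Nonincrease of the lap-number of a solution for a
one-dimensional semilinear parabolic equation, \emph{J. Fac. Sci. Univ. Tokyo
Sect. IA Math.} 29 (1982), 401--441.

\bibitem{MK} M. T. Mohan and A. Khan, On the generalized Burgers-Huxley
equation: existence, uniqueness, regularity, global attractors and numerical
studies, \emph{Discrete Contin. Dyn. Syst. Ser. B} 26 (2021), 3943--3988.

\bibitem{PBB} A. Patel, M. Biswas and M. M. Bapu, Approximate controllability of
the generalized Burgers-Huxley equation, arXiv:2606.31968.

\bibitem{PZ} D. Pighin and E. Zuazua, Controllability under positivity
constraints of semilinear heat equations, \emph{Math. Control Relat. Fields} 8
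(2018), 935--964.

\bibitem{PTZ} C. Pouchol, E. Tr\'elat and E. Zuazua, Phase portrait control for
1D monostable and bistable reaction-diffusion equations, \emph{Nonlinearity} 32
(2019), 884--909.

\bibitem{WZL} X. Y. Wang, Z. S. Zhu and Y. K. Lu, Solitary wave solutions of the
generalised Burgers-Huxley equation, \emph{J. Phys. A} 23 (1990), 271--274.

\bibitem{Wo} M. Wolfrum, Geometry of heteroclinic cascades in scalar parabolic
differential equations, \emph{J. Dynam. Differential Equations} 14 (2002),
207--241.

\bibitem{Ze} T. I. Zelenyak, Stabilization of solutions of boundary value
problems for a second order parabolic equation with one space variable,
\emph{Differential Equations} 4 (1968), 17--22.

\end{thebibliography}

\end{document}
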